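# Identifiability of Mixed Gaussian and Impulse Noise in Nondegenerate Markov Images, with a Blind Non-Local Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study images corrupted by Gaussian and impulse noises when the Gaussian variance, the impulse probability and the impulse distribution are all unknown. The original image is a bounded stationary Markov random field with unknown law and neighborhood, positive continuous densities, and a nondegenerate outermost interaction. We first prove that the law of the noisy image determines the noise and the law of the original image, among all bounded stationary Markov fields of finite range. For finitely many gray levels, we identify any injective pixelwise noise, up to renaming or splitting the levels. We then construct a blind non-local filter for such images on a known finite gray scale. It estimates the mixed noise from $n$ pixels at rate $n^{-1/2}$ if a bound on the neighborhood is known, and at rate $n^{-1/2+o(1)}$ otherwise. Its risk tends to that of the Bayes estimator which knows the whole model. No mixing assumption is needed.

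## 1 INTRODUCTION

The aim of this paper is to remove a mixture of Gaussian and impulse noises without knowing anything about its parameters. Our starting point is the Non-Local Mixed Filter of (Hu et al., 2012; Hu et al., 2016). That filter is designed for uniform impulses and is tuned by formulas in the two noise parameters. Its convergence theorems treat Gaussian noise and take the similar patches as given. We ask whether one noisy image can supply all the information needed for optimal restoration.

We begin with the model. The original image is a stationary random field $u=\{u(i):i\in\mathbb Z^2\}$. A *pixelwise noise* is a measurable family $K=(K_a)$ of probability laws on $\mathbb R$: given $u$, the noisy values $v(i)$ are independent, with laws $K_{u(i)}$. The *mixed noise* with parameters $(\sigma,p,\nu)$ is
$$K_a=(1-p)\,N(a,\sigma^2)+p\,\nu, \tag{1}$$
where $\sigma\ge0$, $0\le p<1$, and $\nu$ is any probability law on $\mathbb R$.

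When the noise is known, optimal restoration does not require the law of the image. The Non-Local Means Filter is consistent for mixing stationary fields (Buades et al., 2005), and the discrete universal denoiser attains the Bayes risk of every stationary source (Weissman et al., 2005). When the noise is unknown, the problem is ambiguous in general (Gemelos et al., 2006), since some of the impulses might belong to the original image. A structural assumption is therefore necessary. We use the classical Markov assumption (Geman and Geman, 1984). It says that the law of a pixel given the rest of the image depends only on the surrounding patch, which is also the premise of patch-based filters.

Several special cases are understood. For finite-state first-order Markov chains with invertible transition matrix, the noise is identifiable nonparametrically (Gassiat et al., 2016; Alexandrovich et al., 2016), following (Allman et al., 2009). Trees are treated in (Chang, 1996). These proofs use the fact that one hidden variable separates the graph, which fails in a planar lattice. For fields, (Frigessi and Piccioni, 1990) estimate the flip probability of a noisy Ising model. Maximum likelihood is consistent in identifiable parametric families (Comets and Gidas, 1992). Unknown additive noise is handled in (Gassiat et al., 2022), but impulses are not additive. Recent work considers unknown channels for i.i.d. sequences (Frey et al., 2026) and estimation of the noise level from one sample (Shen, 2026). We know of no general identifiability theorem for planar Markov fields with unknown interaction and unknown non-additive noise.

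We first state two such theorems (cf. Section 2). They impose nondegeneracy on the true image only. We then define the blind filter and state its convergence properties (cf. Section 3). The proofs follow (cf. Section 4).

## 2 IDENTIFIABILITY THEOREMS FOR MARKOV IMAGES

We order $\mathbb Z^2$ lexicographically and write $u(\Lambda)=\{u(j):j\in\Lambda\}$. All signed measures are finite.

**Definition 2.1.** A *Markov image* is a stationary field $u$, with values in a standard Borel space, for which there is a finite set $\Delta=-\Delta\subset\mathbb Z^2\setminus\{0\}$ such that $u(0)$ is conditionally independent of the other pixels given $u(\Delta)$.

**Definition 2.2.** A Markov image is *nondegenerate* if it takes values in a compact set $A\subset\mathbb R$ with at least two points, and satisfies the following conditions for some nonempty $\Delta$ as above.

1. For a finite measure $m$ with support $A$, every finite patch $u(\Lambda)$ has a positive continuous density $f_\Lambda$ with respect to $m^{\otimes\Lambda}$. We write $\gamma(b\mid z)$ for the density of $u(0)$ given $u(\Delta)=z$.
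2. Let $e=\max\Delta$, and let $\Gamma_z^\pm(a,b)$ be $\gamma(b\mid z)$ with the coordinate $z(\pm e)$ replaced by $a$. For both signs, every $z$, and every signed measure $\rho$ on $A$,
$$\int\Gamma_z^\pm(a,b)\,\rho(da)=0\ \text{ for all }b\in\operatorname{supp}\rho\quad\Longrightarrow\quad\rho=0. \tag{2}$$

When $A$ is finite, we take $m$ to be counting measure. Then (2) says that the principal minors of $\Gamma_z^\pm$ are nonzero.

Every stationary Gibbs field with a continuous finite-range potential satisfies the first condition. The second holds in two large families.

*Pair interactions.* Let $V_e$ be the potential between pixels at offset $e$. Up to transposition and positive factors depending on $a$ alone or $b$ alone, $\Gamma_z^\pm$ equals $k(a,b)=\exp(-V_e(a,b))$. So (2) holds whenever $\iint k\,d\rho\,d\rho>0$ for all $\rho\ne0$. This covers the ferromagnetic Potts model. It also covers $V_e=\beta|a-b|^s$ with $\beta>0$ and $0<s\le2$, whose kernels are scale mixtures of Gaussians. In particular, quadratic and anisotropic total variation priors on $A$ are nondegenerate at every temperature.

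*General patch interactions.* Let $A$ be finite, and let the energy be the sum of a function $V$ over all $r\times r$ patches, with $r\ge2$. Exactly one such patch contains both $0$ and $e=(r-1,r-1)$. Up to positive row and column factors, the entries of $\Gamma_z^\pm$ are therefore distinct coordinates of $\exp(-V)$. Hence (2) holds for Lebesgue almost every $V$.

Our first theorem concerns mixed noise. The gray levels may be discrete or continuous.

**Theorem 2.1.** *Let $u$ be a nondegenerate Markov image, and let $u'$ be any Markov image with values in a bounded interval. Corrupt them by mixed noises with parameters $(\sigma,p,\nu)$ and $(\sigma',p',\nu')$. If the two noisy images have the same law, then*
$$\sigma=\sigma',\qquad p=p',\qquad p\nu=p'\nu',$$
*and $u$ and $u'$ have the same law.*

The field $u'$ may have other gray levels, a much larger neighborhood, or forbidden patterns. The impulse probability may be arbitrarily close to 1.

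For finitely many levels, the form (1) is not needed. Call $K$ *injective* if $\rho\mapsto\int K_a\,\rho(da)$ is injective on signed measures. For finitely many levels, this means that the laws $K_a$ are linearly independent.

**Theorem 2.2.** *Let $u$ be a nondegenerate Markov image with $q<\infty$ levels, and let $u'$ be any Markov image. Let $v$ and $v'$ be obtained from them by injective pixelwise noises $K$ and $K'$. If $v$ and $v'$ have the same law, there is a measurable map $\theta$, applied pixel by pixel, such that*
$$(\theta(u'),v')\ \text{ has the same law as }\ (u,v).$$
*In particular, if $u'$ also has $q$ levels, the two models differ only in the names of the levels.*

The map $\theta$ is unavoidable, because part of the noise can be described as a random splitting of each level into sublevels.

Condition (2) cannot simply be dropped, even if we exclude images with independent pixels. Take $A=\{0,1,2,3\}$, $f=\mathbf 1_{\{0\}}-\mathbf 1_{\{1\}}$ and $g=\mathbf 1_{\{2\}}-\mathbf 1_{\{3\}}$. Let the rows be independent stationary Markov chains with transition probabilities $(1+tf(a)g(b))/4$, where $0<t<1$. Since $fg=0$, the expansion of $\prod_j(1+tf(x_j)g(x_{j+1}))$ contains only products over disjoint edges. Impulses uniform on $A$ multiply each factor $f$ or $g$ by $1-p$. With $\sigma=0$, the noisy image therefore has the law of the clean image with parameter $t(1-p)^2$.

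## 3 BLIND NON-LOCAL FILTER

In this section $u$ is a nondegenerate Markov image on the known gray scale $A=\{0,\dots,q-1\}$. Let $y(i)$ be the level nearest to $v(i)$, and put
$$P_{ab}=\mathbb P(y(0)=b\mid u(0)=a),\qquad \mu_a=\sum_b bP_{ab}.$$
We allow any pixelwise noise such that
$$P\text{ is invertible},\qquad \mu_0<\dots<\mu_{q-1}. \tag{3}$$

Every mixed noise satisfies (3). The ordering is clear, and for $\sigma=0$ so is the invertibility. Let $\sigma>0$ and suppose that $\sum_a c_aP_{ab}=0$ for all $b$. Summing over $b$ gives $\sum_a c_a=0$, so the impulse term cancels. The function $\sum_a c_a\exp(-(x-a)^2/2\sigma^2)$ then has integral zero on each of the $q$ rounding intervals, and so has at least $q$ zeros. It is a positive function times a polynomial of degree less than $q$ in $\exp(x/\sigma^2)$. Hence all $c_a$ vanish.

We observe $v$ on an $N\times N$ square. Let $\mathcal N$ be the $d\times d$ window centered at $0$, with $d$ odd, and set
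$$\mathcal N^0=\mathcal N\setminus\{0\},\qquad \mathcal N^\pm=\{j\in\mathcal N:\pm j>0\}.$$
Write $y^0=y(0)$ and $y^\pm=y(\mathcal N^\pm)$. Let $I$ be the set of the $n$ pixels whose windows lie in the square. For a function $F$ of the fields in $\mathcal N$, let $\langle F\rangle$ be the mean of its translates over $I$. Norms of arrays are Euclidean.

In (Hu et al., 2012), the center is removed from a patch so that the weight does not use the noise being averaged. We further cut this punctured patch into two halves. The noise is estimated by testing one half against the other.

For a $q\times q$ matrix $L$ and a function $H$ on $A^{\mathcal N^+}$, define
$$r_{L,H}(c,b)=\Big\langle \mathbf 1_{\{y^-=c\}}\big(L(y^0,b)-\mathbf 1_{\{y^0=b\}}H(y^+)\big)\Big\rangle .$$
Let $(\hat L,\hat H)$ solve the linear least squares problem
$$\min\Big\{\|r_{L,H}\|^2+\frac{\|H\|^2}{n}\ :\ \sum_bL(a,b)=a\ \text{ for all }a\in A\Big\}. \tag{4}$$
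Let the rows of $\hat P$ be the left eigenvectors of $\hat L$, normalized to have sum 1 and listed by increasing eigenvalue. If the eigenvalues are not real and distinct, or if the normalization is impossible, take $\hat P$ to be the identity. Reading a channel from eigenvectors is an idea found in (Chang, 1996). Problem (4) provides a matrix to diagonalize although no pixel separates the lattice.

For a bounded function $\varphi$, we estimate $K_a\varphi=\int\varphi\,dK_a$ by $\hat K_a\varphi=(\hat P\hat x)_a$, where $\hat x\in\mathbb R^A$ minimizes
$$\sum_c\big\langle\mathbf 1_{\{y^-=c\}}\big(\varphi(v(0))-x(y^0)\big)\big\rangle^2 . \tag{5}$$
In (4) and (5) we take the solution of least norm.

**Theorem 3.1.** *Let $u$ be a nondegenerate Markov image on $\{0,\dots,q-1\}$, let the noise satisfy (3), and suppose that $\Delta+\Delta\subset\mathcal N$. For every level $a$ and every measurable $\varphi$ with $|\varphi|\le1$,*
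$$\mathbb E\min\{1,|\hat K_a\varphi-K_a\varphi|\}\le C\,\frac{d^2q^{d^2}}{\sqrt n},$$
*where $C$ depends only on $\gamma$ and $P$.*

The constant is the same for all stationary fields with conditional law $\gamma$. So the bound also holds at a critical point and when several phases coexist.

For mixed noise, put $\varphi_t(x)=\exp(\sqrt{-1}\,tx)$. Then
$$\chi(t):=\frac{|K_1\varphi_t-K_0\varphi_t|}{|\varphi_t(1)-1|}=(1-p)\exp(-\sigma^2t^2/2),\qquad t=1,2,$$
and therefore
$$\sigma^2=\frac23\log\frac{\chi(1)}{\chi(2)},\qquad 1-p=\Big(\frac{\chi(1)^4}{\chi(2)}\Big)^{1/3}.$$
For fixed $d$ as in Theorem 3.1, substituting $\hat K$ estimates $\sigma^2$ and $p$ with error $O(n^{-1/2})$ in probability.

We now define the filter. Partition $\mathbb R$ into $M$ intervals, and write $[x]$ for the interval containing $x$. Put $w(i,j)=1$ if $[v(i+k)]=[v(j+k)]$ for all $k\in\mathcal N^0$, and $w(i,j)=0$ otherwise. Let $\operatorname{cl}$ denote truncation to $[0,1]$, and set
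$$s_i(a)=\operatorname{cl}\Big(\frac1n\sum_{j\in I}w(i,j)\,(\hat P^{-1})_{y(j),a}\Big)\ \operatorname{cl}\big(\hat K_a\mathbf 1_{[v(i)]}\big).$$
The *Blind Non-Local Filter* is
$$\bar u(i)=\frac{\sum_a a\,s_i(a)}{\sum_a s_i(a)},\qquad i\in I, \tag{6}$$
with $0/0=0$. This last step is the rule of (Weissman et al., 2005), with the estimated noise in place of a known one.

**Theorem 3.2.** *Under the conditions of Theorem 3.1,*
$$\frac1n\sum_{i\in I}\mathbb E(\bar u(i)-u(i))^2\le \mathbb E\operatorname{Var}\big(u(0)\mid[v(\mathcal N)]\big)+C\,\frac{d^2(qM)^{d^2}}{\sqrt n}. \tag{7}$$
*Let $N\to\infty$ and $d\uparrow\infty$, with nested partitions generating the Borel sets and $d^2\log(qM)=o(\log N)$. Then the left side of (7) tends to the Bayes risk $\mathbb E\operatorname{Var}(u(0)\mid v)$.*

One choice of parameters serves for every nondegenerate image on $A$ and every mixed noise. Take for $d$ the largest odd integer not exceeding $(\log N)^{1/3}$. With $k=\lfloor\log\log N\rfloor$, take the dyadic intervals of length $2^{-k}$ in $[-k,k)$, together with two half-lines. The condition $\Delta+\Delta\subset\mathcal N$ eventually holds, and the bound in Theorem 3.1 becomes $n^{-1/2+o(1)}$. The filter uses only patch counts and linear algebra in dimension $n^{o(1)}$, so it needs $n^{1+o(1)}$ arithmetic operations.

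## 4 PROOFS OF THE THEOREMS

### 4.1 A Peeling Lemma

Fixing the values around a pixel separates it from the rest of a Markov image. The next lemma shows that averaging those values, even with signs, cannot do so. The argument is in the spirit of the inversion of local tensors in (Molnar et al., 2018), but uses no result from that paper.

Let $u$ be nondegenerate, let $W\ni0$ be finite, and put $\Lambda=W+(\Delta\cup\{0\})+(\Delta\cup\{0\})$. For a signed measure $\tau$ on $A$, define
$$\Psi_\tau(a,z)=\int f_\Lambda(a,x,z)\prod_{j\in W\setminus\{0\}}\tau(dx_j),$$
where $a$ is the value at $0$ and $z\in A^{\Lambda\setminus W}$.

**Lemma 4.1.** *If $\Psi_\tau(a,z)=\alpha(a)\beta(z)$ for some functions $\alpha$ and $\beta$, then the support of $\tau$ has at most one point.*

*Proof.* Let $B=\operatorname{supp}\tau$. Let $\phi$ be any finitely supported signed measure with $\int\alpha\,d\phi=0$. For $0\in V\subset W$ and $z\in B^{\Lambda\setminus V}$, put
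$$\psi_V(z)=\int f_\Lambda(x,z)\,\phi(dx_0)\prod_{j\in V\setminus\{0\}}\tau(dx_j).$$
By hypothesis, $\psi_W=0$. We remove the nonzero sites of $W$ one at a time.

Suppose that $\psi_V=0$ and $i=\max V>0$. The site $k=i+e$ is outside $V$. Its only neighbor in $V$ is $i$, because all other points of $k+\Delta$ exceed $i$. The Markov property gives
$$f_\Lambda(x)=\gamma(x_k\mid x_{k+\Delta})\,f_{\Lambda\setminus\{k\}}(x),$$
and this holds everywhere by continuity. The first factor does not involve the sites of $V\setminus\{i\}$. Writing $a$ for the value at $i$, we obtain
$$\psi_{V\setminus\{i\}}(a,z)=\Gamma(a,z_k)\,h(a).$$
Here $\Gamma$ is one of the kernels $\Gamma^-$ and $h$ is continuous. Both depend on the coordinates of $z$ other than $z_k$, which we keep fixed. Then
$$0=\psi_V(z)=\int\Gamma(a,z_k)\,h(a)\,\tau(da)\qquad\text{for every }z_k\in B.$$
By (2), $h\tau=0$. So $h=0$ on $B$, and $\psi_{V\setminus\{i\}}=0$.

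If $i=\min V<0$, the same argument works with $k=i-e$ and $\Gamma^+$. We thus reach $\psi_{\{0\}}=0$. Since the densities are positive, this means
$$\int\gamma(a\mid z)\,\phi(da)=0\qquad\text{for all }z\in B^\Delta.$$
This holds for every finitely supported $\phi$ annihilating $\alpha$. Hence each $\gamma(\cdot\mid z)$ with $z\in B^\Delta$ is a multiple of $\alpha$. These functions are probability densities, so they coincide. If $B$ contained two points $a\ne a'$, then $\rho=\delta_a-\delta_{a'}$ would contradict (2). ∎

**Lemma 4.2.** *Let $u$ be nondegenerate. Let $u'$ be a Markov image whose patches have densities*
$$f'_\Lambda(\xi)=\int f_\Lambda(x)\prod_{j\in\Lambda}\tau_{\xi_j}(dx_j) \tag{8}$$
*with respect to powers of a finite measure $m'$. Here $(\tau_b)$ is a measurable family of signed measures on $A$, bounded in total variation. Suppose that no nonzero continuous function is annihilated by $m'$-almost all $\tau_b$. Then the support of $\tau_b$ has at most one point for $m'$-almost every $b$.*

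*Proof.* The measures $\tau_b$ lie in a ball which is compact and metrizable for the weak* topology. Let $\Sigma$ be the support of the image of $m'$ under $b\mapsto\tau_b$. Then $\tau_b\in\Sigma$ for almost every $b$. So no nonzero continuous function is annihilated by all of $\Sigma$. Working one variable at a time, the same holds for continuous functions of several variables and products of elements of $\Sigma$.

Choose $W$ to contain $0$ and the neighborhood of $u'$, and take $\Lambda$ as above. Given $u'(W\setminus\{0\})$, the variables $u'(0)$ and $u'(\Lambda\setminus W)$ are independent. Hence, almost everywhere,
$$f'_\Lambda(b,\xi,\eta)\,f'_\Lambda(\tilde b,\xi,\tilde\eta)=f'_\Lambda(b,\xi,\tilde\eta)\,f'_\Lambda(\tilde b,\xi,\eta),$$
where the three arguments are the values on $\{0\}$, $W\setminus\{0\}$ and $\Lambda\setminus W$.

By (8) and the Stone–Weierstrass theorem, both sides are jointly weak* continuous functions of the corresponding measures. The identity therefore holds whenever all these measures belong to $\Sigma$.

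Place one fixed $\tau\in\Sigma$ at every site of $W\setminus\{0\}$, and let the other measures vary. We find that all products of elements of $\Sigma$ annihilate
$$\Psi_\tau(a,z)\Psi_\tau(\tilde a,\tilde z)-\Psi_\tau(a,\tilde z)\Psi_\tau(\tilde a,z).$$
This function is therefore zero. So $\Psi_\tau$ has rank at most one, and Lemma 4.1 applies. ∎

### 4.2 Proof of Theorem 2.1

Let $\pi$ and $\pi'$ be the laws of $u(0)$ and $u'(0)$. Define the compactly supported signed measures
$$D_\Lambda=\mathbb E\bigotimes_{j\in\Lambda}(\delta_{u(j)}-\pi),\qquad D'_\Lambda=\mathbb E\bigotimes_{j\in\Lambda}(\delta_{u'(j)}-\pi').$$
Let $G_\sigma$ denote convolution with $N(0,\sigma^2)$ in each coordinate. This operation is injective. Given $u$, the mean of $\delta_{v(j)}$ minus the law of $v(j)$ is $(1-p)G_\sigma(\delta_{u(j)}-\pi)$. Equality of the noisy laws thus gives
$$(1-p)^{|\Lambda|}G_\sigma D_\Lambda=(1-p')^{|\Lambda|}G_{\sigma'}D'_\Lambda . \tag{9}$$

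By (2), the pixels of $u$ are not independent. So $D_\Lambda\ne0$ for some nonempty $\Lambda$, and then $D'_\Lambda\neq0$. If $\sigma\ne\sigma'$, one of these two measures is a multiple of a Gaussian convolution of the other. It would have a nonzero real-analytic density and compact support, which is impossible. Hence $\sigma=\sigma'$.

Put $c=(1-p)/(1-p')$ and $\lambda=\pi'-c\pi$. Equation (9) now reads $D'_\Lambda=c^{|\Lambda|}D_\Lambda$ for all $\Lambda$. Expanding the tensor products shows that $u'(\Lambda)$ has law
$$\mathbb E\bigotimes_{j\in\Lambda}\big(c(\delta_{u(j)}-\pi)+\pi'\big)=\mathbb E\bigotimes_{j\in\Lambda}\big(c\,\delta_{u(j)}+\lambda\big).$$
This is (8), with
$$m'=m+|\lambda|,\qquad \tau_b=\alpha(b)\delta_b+\beta(b)m,\qquad \alpha=c\,\frac{dm}{dm'},\qquad \beta=\frac{d\lambda}{dm'},$$
where $\alpha=0$ outside $A$.

If almost all $\tau_b$ annihilate a continuous function $F$, then $cFm+(\int F\,dm)\lambda=0$. Since $\lambda$ has total mass $1-c$, taking total masses gives $\int F\,dm=0$, and then $F=0$. By Lemma 4.2, the support of $\tau_b$ has at most one point for almost every $b$.

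Take such a $b$ and suppose that $\beta(b)\ne0$. The support of $\tau_b$ contains $A\setminus\{b\}$. So $A=\{a,b\}$ for some $a$, and $\alpha(b)+\beta(b)m(\{b\})=0$. As $\alpha\ge0$, we get $\beta(b)<0$ and hence $f'_{\{0\}}(b)<0$. This can happen only on a null set.

Thus $\lambda=0$, which forces $c=1$. It follows that $p=p'$ and that $u$ and $u'$ have the same law. Comparing the laws of one noisy pixel gives $p\nu=p'\nu'$. ∎

### 4.3 Proof of Theorem 2.2

We first show that each half-patch gives an unbiased reading of the center. Put $S=(\{e\}\cup(e+\Delta))\setminus\{0\}$. All points of $S$ are positive.

**Lemma 4.3.** *Let $u$ be nondegenerate with $A$ finite, and let $g_a$ be bounded functions with $K_bg_a=\mathbf 1_{\{a=b\}}$. There are polynomials $H_a^\pm$ in the variables $g_b(v(j))$, $j\in\pm S$, with coefficients depending only on $\gamma$, such that*
$$\mathbb E\big[H_a^\pm\mid u(j),\,j\ne\pm e;\ v(j),\,j\notin\pm S\big]=\mathbf 1_{\{u(0)=a\}}. \tag{10}$$

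*Proof.* The neighbors of $e$ are $0$ and the points of $S\setminus\{e\}$. For $x\in A^S$, let $\Gamma_x(a,b)$ be the probability that $u(e)=b$, given that $u(0)=a$ and that the other neighbors agree with $x$. This matrix does not depend on $x_e$, and it is invertible by (2).

Put $R_a(x)=(\Gamma_x^{-1})_{x_e,a}$. Then
$$\mathbb E[R_a(u(S))\mid u(j),\,j\ne e]=\mathbf 1_{\{u(0)=a\}}.$$
Define
$$H_a^+=\sum_{x\in A^S}R_a(x)\prod_{j\in S}g_{x_j}(v(j)).$$
Given $u$ and the noisy values outside $S$, its mean is $R_a(u(S))$. Those noisy values are conditionally independent of $u(e)$ given the rest of $u$. This proves (10) for $H_a^+$. The other sign is symmetric. ∎

We now prove the theorem. The functions $g_a$ exist because the $K_a$ are linearly independent. Write $\pi_a=\mathbb P(u(0)=a)$, and let $\pi'$ be the law of $u'(0)$. For bounded $\varphi$, (10) gives
$$\pi_aK_a\varphi=\mathbb E[H_a^+(v)\,\varphi(v(0))]=\mathbb E[H_a^+(v')\,K'_{u'(0)}\varphi].$$
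Hence
$$K_a=\int K'_b\,t_b(a)\,\pi'(db),\qquad t_b(a)=\frac{\mathbb E[H_a^+(v')\mid u'(0)=b]}{\pi_a}, \tag{11}$$
and $t_b(a)$ is bounded.

Tensor powers of $K'$ are injective, as one sees by applying injectivity to one coordinate at a time. Substituting (11) into the law of $v(\Lambda)$ therefore gives (8), with $m'=\pi'$ and $\tau_b=\sum_at_b(a)\delta_a$. If almost all $\tau_b$ annihilate $F$, then (11) gives $\sum_aF(a)K_a=0$, so $F=0$. Thus Lemma 4.2 applies.

Formula (8) for one pixel gives $\sum_a\pi_at_b(a)=1$. It follows that $\tau_b=\delta_{\theta(b)}/\pi_{\theta(b)}$ almost everywhere, for a measurable map $\theta$. Taking total masses in (11) gives $\pi'(\theta=a)=\pi_a$.

Formula (8) now says that $u'$ can be generated from $u$ by drawing each $u'(j)$ independently from $\pi'(\,\cdot\mid\theta=u(j))$. In this construction $\theta(u')=u$. By (11), applying $K'$ to $u'$ then amounts to applying $K$ to $u$. ∎

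### 4.4 Proof of Theorem 3.1

Put $Q=q^{d^2}$ and $\varepsilon=d^2Q/\sqrt n$. Constants $C$ depend only on $\gamma$ and $P$. The window $\mathcal N$ contains $\Delta$ and $\pm S$. Apply Lemma 4.3 with $g_a(v(j))=(P^{-1})_{y(j),a}$. Then $H_a^\pm$ is a function of $y^\pm$ bounded by $C$, so $\|H_a^\pm\|\le C\sqrt Q$.

*Step 1: a variance bound.* Call a bounded function $F$ of $(u(\mathcal N),v(\mathcal N))$ *centered* if its conditional mean, given both fields outside $\mathcal N$, is zero. Translates of $F$ with disjoint windows are orthogonal, so
$$\mathbb E\langle F\rangle^2\le 4d^2\|F\|_\infty^2/n. \tag{12}$$
This replaces mixing, as in the coding method of (Besag, 1974). The following functions are centered:

- (a) $H_a^\pm-\mathbf 1_{\{u(0)=a\}}$, multiplied by a function of $v(0)$ and $v(\mathcal N^\mp)$, by (10);
- (b) a function of $(u(0),v(0))$ with mean zero given $u(0)$, multiplied by a function of $v(\mathcal N^0)$;
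- (c) $\mathbf 1_{\{u(0)=a\}}-\gamma(a\mid u(\Delta))$.

*Step 2: a nearly exact solution of (4).* Let
$$L^*=P^{-1}\operatorname{diag}(\mu)P,\qquad H^*=\sum_a\mu_aH_a^+.$$
Since $P\mathbf 1=\mathbf 1$, we have $L^*\mathbf 1=P^{-1}\mu=(0,\dots,q-1)^\top$. So $L^*$ satisfies the constraint. Also $\mathbb E[L^*(y^0,b)\mid u(0)=a]=\mu_aP_{ab}$.

The entry $r_{L^*,H^*}(c,b)$ is the average of
$$\mathbf 1_{\{y^-=c\}}\big(L^*(y^0,b)-\mathbf 1_{\{y^0=b\}}\mu_{u(0)}\big)+\mathbf 1_{\{y^-=c,\,y^0=b\}}\big(\mu_{u(0)}-H^*\big).$$
The first term has type (b), and the second is a combination of terms of type (a). Let $R^2$ be the objective of (4) at $(L^*,H^*)$. By (12) and minimality,
$$\mathbb ER^2\le Cd^2Q/n,\qquad \|r_{\hat L,\hat H}\|\le R,\qquad \|\hat H\|\le\sqrt n\,R. \tag{13}$$

*Step 3: $\hat L$ is close to $L^*$.* Put $\hat\pi_a=\langle\mathbf 1_{\{u(0)=a\}}\rangle$ and
$$\zeta(a,b,c)=\Big\langle\big(H_a^-\mathbf 1_{\{y^0=b\}}-P_{ab}\mathbf 1_{\{u(0)=a\}}\big)\mathbf 1_{\{y^+=c\}}\Big\rangle,\qquad \zeta^0(a,b)=\sum_c\zeta(a,b,c).$$
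Each entry of $\zeta$ and $\zeta^0$ is the average of a term of type (a) plus a term of type (b), both bounded by $C$. Hence
$$\mathbb E\|\zeta\|^2\le Cd^2Q/n,\qquad \mathbb E\|\zeta^0\|^2\le Cd^2/n.$$
Let $\Omega$ be the event that $\min_a\hat\pi_a\ge\frac12\min\gamma$ and $\|\zeta^0\|\le c_0$, where $c_0>0$ is a small constant depending on $\gamma$ and $P$. By (c), (12) and Chebyshev's inequality, $\mathbb P(\Omega^c)\le Cd^2/n\le C\varepsilon$.

On $\Omega$, set $\lambda_a=\langle\mathbf 1_{\{u(0)=a\}}\hat H(y^+)\rangle/\hat\pi_a$. Expanding the definitions gives the exact identity
$$\sum_cH_a^-(c)\,r_{\hat L,\hat H}(c,b)=\hat\pi_a\big((P\hat L)_{ab}-\lambda_aP_{ab}\big)+(\zeta^0\hat L)_{ab}-\sum_c\zeta(a,b,c)\hat H(c).$$
By (13), it follows that
$$\|P\hat L-\operatorname{diag}(\lambda)P\|\le C\big(\sqrt Q\,R+\sqrt n\,R\,\|\zeta\|+\|\zeta^0\|\,\|\hat L\|\big).$$
By the constraint in (4), the matrix on the left sends $\mathbf 1$ to $\mu-\lambda$. So the same bound, with a larger $C$, holds for $\|\mu-\lambda\|$ and hence for $\|\hat L-L^*\|$.

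Use $\|\hat L\|\le\|L^*\|+\|\hat L-L^*\|$, and absorb the second term by taking $c_0$ small. The Cauchy–Schwarz inequality then gives
$$\mathbb E\big[\mathbf 1_\Omega\|\hat L-L^*\|\big]\le C\varepsilon.$$

The eigenvalues $\mu_a$ of $L^*$ are simple, and its normalized left eigenvectors are the rows of $P$. Thus $\hat P$ and $\hat P^{-1}$ are smooth functions of $\hat L$ near $L^*$, and
$$\mathbb E\min\big\{1,\ \|\hat P-P\|+\|\hat P^{-1}-P^{-1}\|\big\}\le C\varepsilon. \tag{14}$$

*Step 4: the regression (5).* Let $x^*=P^{-1}(K_a\varphi)_a$, so that $\|x^*\|\le C$. The residual vector $r^*$ of (5) at $x^*$ consists of averages of type (b). Hence $\mathbb E\|r^*\|^2\le Cd^2Q/n$.

The design matrix $X(c,b)=\langle\mathbf 1_{\{y^-=c,\,y^0=b\}}\rangle$ satisfies
$$\sum_cH_a^-(c)X(c,b)=\hat\pi_aP_{ab}+\zeta^0(a,b).$$
On $\Omega$, with $c_0$ small, this implies $\|x\|\le C\sqrt Q\,\|Xx\|$ for all $x$. Minimality gives $\|X(\hat x-x^*)\|\le2\|r^*\|$. So $\mathbb E[\mathbf 1_\Omega\|\hat x-x^*\|]\le C\varepsilon$. Together with (14) and the bound on $\mathbb P(\Omega^c)$, this proves the theorem. ∎

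### 4.5 Proof of Theorem 3.2

For a quantized punctured patch $c$, an interval $B$ of the partition, and a level $a$, put
$$J(c,B,a)=\big\langle\mathbf 1_{\{[v(\mathcal N^0)]=c,\ v(0)\in B,\ u(0)=a\}}\big\rangle,\qquad J_0(c,a)=\sum_BJ(c,B,a),$$
$$\hat J(c,B,a)=\operatorname{cl}\big\langle\mathbf 1_{\{[v(\mathcal N^0)]=c\}}(\hat P^{-1})_{y^0,a}\big\rangle\ \operatorname{cl}(\hat K_a\mathbf 1_B).$$
The two differences
$$J(c,B,a)-J_0(c,a)K_a(B),\qquad \big\langle\mathbf 1_{\{[v(\mathcal N^0)]=c\}}(P^{-1})_{y^0,a}\big\rangle-J_0(c,a)$$
are averages of type (b). Both $J_0(c,a)$ and $K_a(B)$ lie in $[0,1]$. So (12), (14) and Theorem 3.1 give $\mathbb E|\hat J-J|\le C\varepsilon$ for each entry. There are $qM^{d^2}$ entries, and hence
$$\mathbb E\sum|\hat J-J|\le CM^{d^2}\varepsilon.$$

A rule $\Phi(c,B)\in[0,q-1]$ has mean squared error $\sum J(c,B,a)(a-\Phi(c,B))^2$ on $I$. The rule (6) minimizes this expression with $\hat J$ in place of $J$. Its error therefore exceeds that of any other rule by at most $2q^2\sum|\hat J-J|$. Comparing with $\Phi=\mathbb E[u(0)\mid[v(\mathcal N)]]$ and taking expectations proves (7).

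Under the stated growth conditions, the last term of (7) tends to zero. By martingale convergence, the first tends to $\mathbb E\operatorname{Var}(u(0)\mid v)$. By stationarity, no function of $v$ has smaller risk at any pixel. ∎

## 5 CONCLUSIONS

We have shown that the Markov property separates a nondegenerate image from mixed Gaussian and impulse noise, whatever the impulse distribution and for every impulse probability below 1. On a known finite gray scale, the noise can be estimated by least squares from the two halves of the punctured patches. The resulting non-local filter is asymptotically as accurate as one which knows the whole model.

Two limitations remain. For continuous gray levels we have proved identifiability, but have given no estimator. The constants in Section 3 grow exponentially with the area of the window, so the filter is not practical as it stands for 256 levels, and we report no simulations.
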